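# Sharp Generalization Bounds for Pairwise Fair Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well threshold models for ordinal regression generalize, in error and in pairwise fairness. For $k$ labels, Kleindessner et al. (2022) proved bounds that grow like $k$ for the error, like $k^2$ for demographic parity, and like $k^4$ for equal opportunity. We prove smaller bounds together with matching lower bounds. For the error, the factor $k$ is replaced by the number of thresholds in a short window of scores. For evenly spread thresholds, $k$ then adds to the complexity of the scoring function instead of multiplying it. For fairness, all growth in $k$ disappears, and the bounds fall below the VC rate when the predictions are spread over many labels. Our main tool is a deviation inequality for parallel halfspaces that contains both the VC bound and the dimension-free max-sliced Wasserstein bound.

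## 1 INTRODUCTION

Many automated decisions about people take the form of a grade, such as a credit rating or the assessment of a job application. Predicting a grade is the task of ordinal regression. A standard predictor is a threshold model, which computes a score and cuts the score axis into $k$ intervals. Kleindessner et al. (2022) showed how to train such a model so that it approximately satisfies pairwise demographic parity (DP) or pairwise equal opportunity (EO). Their main theorem bounds how much the mean absolute error (MAE) and the fairness violation can increase from the training sample to the population.

Part of their theorem can be sharpened by applying known bounds for one halfspace to each threshold in turn. That approach still charges the full complexity of the scoring function to every threshold. However, all thresholds share one weight vector of bounded norm. We show that such a vector cannot fully overfit at many well-separated thresholds at once. Our **contributions** are as follows:

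- We prove that the deviations of $K$ well-separated parallel halfspaces in $\mathbb R^d$ sum to $O((K+\sqrt d)/\sqrt n)$, where the VC bound gives $O(K\sqrt{d/n})$ (Sec. 3.1).
- We derive bounds on the MAE and on both fairness violations that hold uniformly over threshold models (Sec. 3.2). They improve all three bounds of Kleindessner et al., and they include dimension-free margin bounds for fairness.
- We prove matching lower bounds. Without a margin, the MAE bound is tight for every threshold vector in the central part of the score range (Sec. 3.3).

## 2 SETUP & FAIRNESS NOTIONS

**Threshold Models.** Let $\mathbb P$ be a distribution of triples $(x,y,a)$. Here $x\in\mathbb R^d$ satisfies $\|x\|_2\le R$, the label $y$ lies in $[k]=\{1,\dots,k\}$, and the group $a$ lies in a finite set $\mathcal A$, with $k,|\mathcal A|\ge2$. The training set $\mathcal D$ consists of $n$ i.i.d. draws from $\mathbb P$. We identify it with its empirical distribution $\widehat{\mathbb P}$.

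A *threshold model* is given by a vector $w$ with $\|w\|_2^2\le\nu$ and thresholds $\theta_1\le\dots\le\theta_{k-1}$. It predicts
$$f(x)=g_\theta(w\cdot x),\qquad g_\theta(t)=1+|\{j:\theta_j<t\}|.$$
All scores lie in $[-B,B]$, where $B=R\sqrt\nu$. The error is $\mathrm{MAE}(f;\mathbb P)=\mathbb E|f(x)-y|$, and the empirical $\gamma$-margin loss is
$$\widehat L^\gamma(f)=\sum_{j=1}^{k-1}\Big(\widehat{\mathbb P}[y\le j,\ w\cdot x\ge\theta_j-\gamma]+\widehat{\mathbb P}[y>j,\ w\cdot x\le\theta_j+\gamma]\Big).$$
Throughout, $M$ denotes an absolute constant whose value may change between occurrences.

**Pairwise Fairness.** For two independent draws from $\mathbb P$ and groups $b,b'$, let
$$U^{\rm DP}_{bb'}=\mathbb P[f(x_1)>f(x_2)\mid a_1=b,a_2=b'],$$
$$U^{\rm EO}_{bb'}=\mathbb P[f(x_1)>f(x_2)\mid a_1=b,a_2=b',y_1>y_2].$$
Then $\text{DP-viol}(f;\mathbb P)=\max_{b\ne b'}|U^{\rm DP}_{bb'}-U^{\rm DP}_{b'b}|$, and EO-viol is defined likewise. We write Fair-viol for either one. The empirical versions use $\mathcal D$ in place of $\mathbb P$, with a conditional probability set to $0$ if its condition has mass $0$.

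The distribution of groups and labels enters our bounds through
$$\beta=\min_b\mathbb P[a=b],\qquad \beta_0=\min_{b,j}\mathbb P[a=b,y=j],\qquad \alpha=\min_{b\ne b'}\mathbb P[y_1>y_2\mid a_1=b,a_2=b'],$$
$$\rho=\min_{b\ne b'}\frac{\mathbb P[a_1=b,\ a_2=b',\ y_1>y_2]}{\max\{\mathbb P[a=b,y>1],\ \mathbb P[a=b',y<k]\}}.$$
We assume $\beta>0$. Pairwise EO is well defined when $\alpha>0$. In that case $\rho>0$, even if $\beta_0=0$.

## 3 GENERALIZATION OF THRESHOLD MODELS

We first control the empirical distribution function of the score at many thresholds simultaneously, and then pass to error and fairness. Appendix A contains the proofs.

### 3.1 A Deviation Inequality for Parallel Halfspaces

Let $Q$ be a distribution of $(x,y)$ with $\|x\|_2\le R$ and $y\in[k]$. Let $\widehat Q$ be the empirical distribution of $N$ i.i.d. draws, and set
$$\Delta_w(t)=\max_{c\in[k]}\big|(\widehat Q-Q)[y\le c,\ w\cdot x\le t]\big|.$$

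**Proposition 1 (Parallel halfspaces share their complexity).** *Partition $[-B,B)$ into $K$ half-open intervals $J_1,\dots,J_K$ of equal length. Then*
$$\mathbb E\sup_{\|w\|_2^2\le\nu}\ \sum_{j=1}^K\ \sup_{t\in J_j}\Delta_w(t)\ \le\ M\,\frac{K+\sqrt{\min\{d,N\}}}{\sqrt N}.$$

For $K=1$ this is the VC bound. Multiplying by $2B/K$ and letting $K\to\infty$ gives $\mathbb E\sup_w\int_{-B}^B\Delta_w\le MB/\sqrt N$. Without labels, that is the max-sliced Wasserstein bound of Boedihardjo (2024) for bounded data. The case we need most is $K\approx\sqrt d$, where the sum of $K$ deviations obeys the same bound as a single one.

The next lemma is deterministic. It shows that, for pairwise statistics, a deviation at a threshold counts only in proportion to the mass of the two adjacent classes. This mass may be measured under either of the distributions being compared.

**Lemma 1 (From thresholds to pairs).** *Let $F,G,F',G'$ be distributions of $(y,l)\in[k]^2$, and put*
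$$\varepsilon_j=\max_c|(F-F')[y\le c,l\le j]|+\max_c|(G-G')[y\le c,l\le j]|,\qquad \mu_j=F'[l=j]+G'[l=j].$$
*If $E$ is either $\{l_1>l_2\}$ or $\{l_1>l_2,\ y_1>y_2\}$, then*
$$|(F\otimes G)(E)-(F'\otimes G')(E)|\le M\Big(\varepsilon_k+\sum_{j<k}(\mu_j+\mu_{j+1})\,\varepsilon_j\Big).$$

### 3.2 Generalization Guarantees

For a margin $\gamma\in[0,B]$ and a real $m\ge1$, define an effective dimension and a window length by
$$d_m=\min\{d,\ m,\ B^2/\gamma^2\},\qquad r_m=B/\sqrt{d_m}\ \ge\gamma,$$
where $B^2/0=\infty$. We describe a threshold model by three quantities:
$$\kappa(\theta)=\max_t|\{j:\theta_j\in[t,t+r_n)\}|,$$
$$\tau(f;\mathbb P)=\max_{b,t}\ \mathbb P[g_\theta(t)\le f(x)\le g_\theta(t+r_{n\beta})\mid a=b],$$
$$\widehat\chi^\gamma(f)=\max_b\ \widehat{\mathbb P}\big[\min_j|w\cdot x-\theta_j|<\gamma\ \big|\ a=b\big].$$
Thus $\kappa\le k-1$ counts the thresholds in one window, and $\tau\le1$ is the largest share of a group that receives the labels of one window. The quantity $\widehat\chi^\gamma$ is the share of training points near a threshold, and $\widehat\chi^0=0$. We set $\tau(f)=\min\{\tau(f;\mathbb P),\tau(f;\mathcal D)\}$, so that $\tau(f)$ can be bounded from the training data.

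**Theorem 1 (Generalization bounds).** *Let $n\beta\ge1$, $0<\delta<1$ and $\ell=\ln(2|\mathcal A|/\delta)$. With probability at least $1-\delta$, all threshold models $f$ and all $\gamma\in[0,B]$ satisfy*
$$\mathrm{MAE}(f;\mathbb P)\le\widehat L^\gamma(f)+M\bigg(\kappa(\theta)\sqrt{\frac{d_n}n}+k\sqrt{\frac{\ln(2/\delta)}n}\bigg),\tag{1}$$
$$|\text{DP-viol}(f;\mathbb P)-\text{DP-viol}(f;\mathcal D)|\le M\,\mathcal E(f),\tag{2}$$
*and, if $\alpha>0$,*
$$|\text{EO-viol}(f;\mathbb P)-\text{EO-viol}(f;\mathcal D)|\le M\min\bigg\{\frac{\mathcal E(f)}\alpha,\ \sqrt{\frac{d+\ell}{n\rho}}\bigg\},\tag{3}$$
*where*
$$\mathcal E(f)=\tau(f)\bigg(\sqrt{\frac{d_{n\beta}}{n\beta}}+\widehat\chi^\gamma(f)\bigg)+\sqrt{\frac\ell{n\beta}}.$$
*Moreover, $\rho\ge(\beta_0+k^2\beta_0^2)/5$.*

The theorem is uniform over threshold models, so it covers the output of the two-step strategy of Kleindessner et al.

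The table compares rates for fixed $\delta$ and $|\mathcal A|$ and thresholds in $[-B,B]$. It omits $\ln k$ terms from the earlier bounds and uses $\gamma=0$ for fairness. Our confidence terms are absorbed, because covering $[-B,B]$ by windows gives $k\le4\kappa\sqrt{d_n}$ and $1\le3\tau\sqrt{d_{n\beta}}$.

| | Kleindessner et al. | Best halfspace bound per threshold | Theorem 1 |
|---|---|---|---|
| MAE | $k\sqrt{\frac{B^2\ln n}{\gamma^2n}}$ | $k\sqrt{\frac{d_n}n}$ | $\kappa\sqrt{\frac{d_n}n}$ |
| DP | $k^2\sqrt{\frac d{n\beta}}$ | $\sqrt{\frac d{n\beta}}$ | $\tau\sqrt{\frac{d_{n\beta}}{n\beta}}$ |
| EO | $k^4\sqrt{\frac d{n\beta_0}}+\frac1{\beta_0^2\sqrt n}$ | $\sqrt{\frac d{n\beta_0}}$ | $\min\Big\{\frac\tau\alpha\sqrt{\frac{d_{n\beta}}{n\beta}},\sqrt{\frac d{n(\beta_0+k^2\beta_0^2)}}\Big\}$ |

Three special cases show the size of the gain. For the first two, suppose that all gaps in the sequence $-B,\theta_1,\dots,\theta_{k-1},B$ lie between $B/k$ and $4B/k$.

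- We have $\kappa\le1+k/\sqrt{d_n}$. The MAE gap is therefore $O((k+\sqrt{d_n})/\sqrt n)$ instead of $O(k\sqrt{d_n/n})$.
- Suppose also that, within each group, the score of the model at hand has density at most $H/B$. Then $\tau\le H(d_{n\beta}^{-1/2}+8/k)$, and the DP gap is $O(H(1+\sqrt d/k)/\sqrt{n\beta})$. This bound *decreases* in $k$, and it is dimension-free for $k\ge\sqrt d$ without any margin.
- For two equal groups with uniform labels and arbitrary thresholds, $\beta_0=1/(2k)$. The EO gap is $O(\sqrt{d/n})$, where the earlier theorem gives $O(k^{9/2}\sqrt{d/n})$.

### 3.3 Can the Bounds Be Improved?

The factors $\kappa$, $\tau$ and $\beta_0+k^2\beta_0^2$ are all of the right order.

**Theorem 2 (Lower bounds).** *Let $\mathcal A=\{0,1\}$. In each of the following cases there are a distribution $\mathbb P$ and a finite set $\mathcal F$ of threshold models with the stated properties.*

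1. *Let $0\le\gamma<B/4$. Let $\theta$ be any threshold vector in $[-B/4,B/4]^{k-1}$ whose entries are pairwise equal or more than $2\gamma$ apart. All models in $\mathcal F$ have thresholds $\theta$, and*
$$\mathbb E\max_{f\in\mathcal F}\big[\mathrm{MAE}(f;\mathbb P)-\widehat L^\gamma(f)\big]\ge\frac{\kappa(\theta)}M\sqrt{\frac{d_n}n}.$$

2. *Let $\gamma=0$, $\beta\le1/2$ and $n\beta\ge M$, and let $q\le\min\{k,\sqrt{d_{n\beta}}\}$ be a positive integer. The smaller group has mass $\beta$, we have $\alpha=1/4$, and all $f\in\mathcal F$ satisfy $\tau(f;\mathbb P)\le40/q$. For both fairness notions,*
$$\mathbb E\max_{f\in\mathcal F}\big[\text{Fair-viol}(f;\mathbb P)-\text{Fair-viol}(f;\mathcal D)\big]\ge\frac1{Mq}\sqrt{\frac{d_{n\beta}}{n\beta}}.$$

3. *Let $0<\beta_0\le1/(2k)$, $\rho_0=\beta_0+k^2\beta_0^2$ and $n\rho_0\ge M$. The smallest group-label cell has mass $\beta_0$, and*
$$\mathbb E\max_{f\in\mathcal F}\big[\text{EO-viol}(f;\mathbb P)-\text{EO-viol}(f;\mathcal D)\big]\ge\frac1M\min\Big\{1,\sqrt{\frac d{n\rho_0}}\Big\}.$$

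The separation condition in part 1 is vacuous for $\gamma=0$. Since $\tau\ge\max\{1/k,\,1/(3\sqrt{d_{n\beta}})\}$ always holds, part 2 covers every possible order of $\tau$.

### 3.4 Limitations of our Results

- Theorem 2 concerns uniform bounds, for two groups and constant confidence. A particular algorithm may generalize better. We do not claim optimality in $\delta$, $|\mathcal A|$, $\alpha$ or $\widehat\chi^\gamma$.
- The deviation terms in (1) do not shrink with the empirical loss. When that loss is very small, applying the bound of Larsen and Schalburg (2025) to each threshold can be better. A union bound gives the minimum of the two.
- Our constants pass through the majorizing measure theorem and are not optimized.

## 4 RELATED WORK

**Ordinal Regression.** Margin bounds for threshold models were proved by Lin and Li (2006) and Agarwal (2008), and the MAE bound of Kleindessner et al. (2022) builds on the latter. Its logarithmic factor can be removed with Rademacher complexity (Bartlett and Mendelson, 2002). For one halfspace, Larsen and Schalburg (2025) give the tight margin bound. Summing such bounds over the thresholds leaves the worst-case rate $k\sqrt{d_n/n}$, however the thresholds are spaced.

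**Generalization of Fairness.** Clémençon et al. (2008) analyze pairwise risks using U-processes. Maurer and Pontil (2019) give uniform bounds for Lipschitz surrogates of the AUC. For binary labels, Vogel et al. (2021) obtain a rate of $\beta_0^{-2}\sqrt{V/n}$ under AUC-based fairness constraints, where $V$ is a VC dimension. Bastian et al. (2026) give PAC-Bayesian bounds for non-pairwise fairness in binary classification. The factor $k^2$ in the earlier DP bound can be removed by a routine argument, since rank statistics are Lipschitz in the Kolmogorov distance. To our knowledge, the factors $\kappa$ and $\tau$ and the exact EO rate are new.

**Techniques.** Boedihardjo (2024) handles Lipschitz functions of a linear score by chaining on a product space with the majorizing measure theorem. Maurer (2016) uses that theorem for a related chain rule. We borrow this idea for the Lipschitz part of Proposition 1, and we add the treatment of jumps and of labels. For EO we use a relative approximation in the spirit of Li et al. (2001). Our lower bounds adapt the classical method of placing random signs on a shattered set (see Devroye et al., 1996).

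## 5 DISCUSSION & FUTURE WORK

The uniform generalization gap of a threshold model is governed by short windows of scores. For the error, what matters is how many thresholds a window contains. For fairness, it is how much of a group receives the labels of that window. Both quantities can be evaluated on the training data, so they could serve as penalties when the thresholds are chosen.

Two questions remain open. The first is whether (1) can be combined with the optimal dependence on a small empirical loss. The second is which nonlinear scoring classes satisfy an analogue of Proposition 1.

# APPENDIX

## A PROOFS

### A.1 Results Used in the Proofs

On $\mathbb R^N$ we measure distances in the norm $\|v\|_N=(\frac1N\sum_iv_i^2)^{1/2}$. The *pseudo-dimension* of $V\subseteq\mathbb R^N$ is the largest size of a set $I$ of coordinates for which there are levels $z_i$ such that the vectors $(\mathbf 1\{v_i\ge z_i\})_{i\in I}$, $v\in V$, take all $2^{|I|}$ values.

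Besides symmetrization, Sauer's lemma and the Chernoff and Bernstein inequalities, we use the following facts.

**(F1) Generic chaining** (Talagrand, 2014, Ch. 2). Let $V\subset\mathbb R^N$ be finite, and let $V_0,V_1,\ldots\subset\mathbb R^N$ be nonempty with $|V_l|\le2^{2^{l+2}}$. For independent uniform signs $\sigma_i$,
$$\mathbb E\max_{v\in V}\Big|\sum_i\sigma_iv_i\Big|\le M\sqrt N\max_{v\in V}\Big(\|v\|_N+\sum_{l\ge0}2^{l/2}\operatorname{dist}(v,V_l)\Big).$$
Compared with the usual statement, shifting the index and allowing $V_l\not\subseteq V$ only changes $M$.

**(F2) Majorizing measures** (Talagrand, 2014, Thm. 2.4.1). Every bounded $T\subset\mathbb R^N$ has subsets $T_l$ with $|T_l|\le2^{2^l}$ such that, for independent standard Gaussians $g_i$,
$$\sup_{s\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(s,T_l)\le\frac M{\sqrt N}\,\mathbb E\sup_{s\in T}\sum_ig_is_i.$$

**(F3) Covering numbers** (Haussler, 1995). For $0<\epsilon\le1$, a subset of $[0,1]^N$ of pseudo-dimension at most $p\ge1$ has an $\epsilon$-cover of size at most $e(p+1)(2e/\epsilon)^p$ in the normalized $\ell_1$-norm. Consequently, for every $l\ge0$, a subset of $[-1,1]^N$ of pseudo-dimension at most $p$ has a $\|\cdot\|_N$-cover with at most $2^{2^l}$ centers and radius $M2^{-2^l/(2p)}$.

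**(F4) Concentration** (McDiarmid, 1989; Massart, 1990). Suppose that a function of $N$ independent variables changes by at most $1/N$ when one variable changes. Then each one-sided deviation by $u$ from its mean has probability at most $e^{-2Nu^2}$. An empirical distribution function of $N$ i.i.d. real variables has uniform error above $u$ with probability at most $2e^{-2Nu^2}$.

### A.2 Proof of Proposition 1

Rescale the scores so that each $J_j$ has length $1$, that is, $B=K/2$. Number the intervals from left to right. For $c\in\{0,\dots,k\}^K$ and $t\in J_1\times\dots\times J_K$, let
$$\psi_{w,c,t}(x,y)=\sum_{j=1}^K\mathbf 1\{y\le c_j,\ w\cdot x\le t_j\}.$$
Setting $c_j=0$ deletes the $j$th term. Separating positive and negative deviations therefore gives
$$\sum_j\sup_{t\in J_j}\Delta_w(t)\le2\sup_{c,t}|(\widehat Q-Q)\psi_{w,c,t}|.$$
Fix the sample, ordered so that $y_1\le\dots\le y_N$. Let $V\subseteq\{0,\dots,K\}^N$ be the set of all vectors $(\psi_{w,c,t}(x_i,y_i))_i$. By symmetrization, it suffices to prove
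$$\mathbb E\max_{v\in V}\Big|\sum_i\sigma_iv_i\Big|\le M\sqrt N\big(K+\sqrt{\min\{d,N\}}\big).\tag{4}$$

**Step 1: the pseudo-dimension of $V$.** Suppose that $V$ shatters $p\ge d+K$ coordinates with levels $z_i$. On these coordinates, the array $(\mathbf 1\{y_i\le c_j\})_{i,j}$ takes at most $(p+1)^K$ values. Fix one of them.

Since $t_1<\dots<t_K$, the condition $v_i\ge z_i$ is either constant or equivalent to $w\cdot x_i\le t_{j(i)}$. Here $j(i)$ is the $\lceil z_i\rceil$th largest index $j$ with $y_i\le c_j$. These are homogeneous linear inequalities in $(w,t)\in\mathbb R^{d+K}$, so Sauer's lemma gives
$$2^p\le(p+1)^K\Big(\frac{ep}{d+K}\Big)^{d+K}.$$
Using $\ln(1+p)\le\sqrt p$ and $\ln(ez)\le2\sqrt z$, we get $\sqrt p\,\ln2\le K+2\sqrt{d+K}$. The pseudo-dimension is also at most $N$. It is therefore bounded by some integer $p\ge1$ with
$$\sqrt p\le M\big(K+\sqrt{\min\{d,N\}}\big).\tag{5}$$

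**Step 2: a Lipschitz approximation.** Define
$$\phi_c(i,s)=\sum_j\mathbf 1\{y_i\le c_j\}\cdot\operatorname{length}\big(J_j\cap[s,\infty)\big).$$
This function is $1$-Lipschitz in $s$. Its $j$th term equals $\mathbf 1\{y_i\le c_j,\ s\le t_j\}$ unless $s\in J_j$. Hence
$$|\psi_{w,c,t}(x_i,y_i)-\phi_c(i,w\cdot x_i)|\le1.\tag{6}$$
For $A\subseteq[K]$, let $n_c(i,A)=|\{j\in A:y_i\le c_j\}|$, which is nonincreasing in $i$. The function $\phi_c(i,\cdot)$ linearly interpolates the values $n_c(i,\{h,\dots,K\})$, $h\in[K+1]$. Thus
$$e_i(c,c'):=\sup_s|\phi_c(i,s)-\phi_{c'}(i,s)|=\max_h\big|n_c(i,\{h,\dots,K\})-n_{c'}(i,\{h,\dots,K\})\big|\le K.$$

**Step 3: covering the vectors $c$.** Fix an integer $q\ge1$ and let $\epsilon=K/q^2$. Split $[K]$ into $q^2$ consecutive, possibly empty, *short blocks* of size at most $\lceil\epsilon\rceil$. Group them into $q$ *long blocks*, each made of $q$ consecutive short blocks. Let $\mathcal B$ contain

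- for each long block, its union with all later long blocks;
- for each short block, its union with all later short blocks of the same long block.

Then $\sum_{A\in\mathcal B}|A|\le2qK$. Every set $\{h,\dots,K\}$ is a disjoint union of at most two members of $\mathcal B$ and at most $\lceil\epsilon\rceil-1\le\epsilon$ further indices.

There are at most $2q^3$ pairs $(A,z)$ with $A\in\mathcal B$ and an integer $1\le z\le|A|/\epsilon$. For each pair, $\{i:n_c(i,A)\ge z\epsilon\}$ is an initial segment of $[N]$. Record its length, rounded down to a multiple of $\lceil N/q^7\rceil$. There are at most $(q^7+1)^{2q^3}$ possible records.

Suppose that $c$ and $c'$ have the same record. Then corresponding segments differ in at most $N/q^7$ indices. So for all but $2N/q^4$ indices $i$, we have $\lfloor n_c(i,A)/\epsilon\rfloor=\lfloor n_{c'}(i,A)/\epsilon\rfloor$ for every $A\in\mathcal B$, and hence $e_i(c,c')\le3\epsilon$. It follows that
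$$\|e(c,c')\|_N^2\le9\epsilon^2+2K^2/q^4=11K^2/q^4.$$

For $l\ge1$, take the largest $q$ with $(q^7+1)^{2q^3}\le2^{2^l}$. Its maximality implies $2^l\le Mq^{10/3}$. Let $C_l$ contain one vector for each record that occurs, and let $C_0$ be any singleton. Then $|C_l|\le2^{2^l}$, and for every $c$,
$$\min_{c'\in C_l}\|e(c,c')\|_N\le MK2^{-3l/5}.\tag{7}$$

**Step 4: chaining with a clipped remainder.** Let $T=\{(w\cdot x_i)_i:\|w\|_2^2\le\nu\}$. We have
$$\mathbb E\sup_{s\in T}\sum_ig_is_i=\sqrt\nu\,\mathbb E\Big\|\sum_ig_ix_i\Big\|_2\le B\sqrt N.$$
So (F2) gives sets $T_l$ with $\sum_l2^{l/2}\operatorname{dist}(s,T_l)\le MK$ for all $s\in T$.

Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$. For each $(s',c')\in T_l\times C_l$, put $u'=(\phi_{c'}(i,s'_i))_i$. The set $\{\operatorname{clip}(v-u'):v\in V\}$ arises from $V$ by a fixed nondecreasing map in each coordinate, so its pseudo-dimension is at most $p$. Let $W_l(u')$ be its cover from (F3). Define $V_l$ as the set of all $u'+z$ with $u'$ as above and $z\in W_l(u')$. Then $|V_l|\le2^{3\cdot2^l}$.

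Let $v\in V$ have parameters $(w,c,t)$, and put $s=(w\cdot x_i)_i$ and $u=(\phi_c(i,s_i))_i$. By (6),
$$|v_i-u'_i-\operatorname{clip}(v_i-u'_i)|=(|v_i-u'_i|-1)_+\le|u_i-u'_i|\le|s_i-s'_i|+e_i(c,c').$$
Choosing $s'$ and $c'$ closest to $s$ and $c$, and using (7), we obtain
$$\operatorname{dist}(v,V_l)\le\operatorname{dist}(s,T_l)+MK2^{-3l/5}+M2^{-2^l/(2p)}.$$
After multiplication by $2^{l/2}$, the three terms sum over $l$ to at most $MK$, $MK$ and $M\sqrt p$. Since $\|v\|_N\le K$, (F1) and (5) yield (4). $\square$

### A.3 A Weighted High-Probability Form of Proposition 1

In the setting of Section 3.1, fix a real $m$ with $1\le m\le2N$. Define
$$\overline\Delta_w(t)=\begin{cases}\Delta_w(t)&\text{if }r_m>\gamma,\\[2pt] \frac1\gamma\int_{t-\gamma}^{t+\gamma}\Delta_w(u)\,du&\text{if }r_m=\gamma,\end{cases}\qquad\quad \Delta_\infty=\max_c|(\widehat Q-Q)[y\le c]|.$$

**Lemma 2 (Weighted deviations).** *Let $\eta=2\sqrt{\ln(3/\delta)/m}$. With probability at least $1-\delta$, we have $\Delta_\infty\le\eta$, and the following holds for all $w$ with $\|w\|_2^2\le\nu$ and all $\gamma\in[0,B]$. If finitely many points $\theta_j$ carry weights $\lambda_j\ge0$, and every interval $[t,t+r_m)$ has total weight at most $\Lambda$, then*
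$$\sum_j\lambda_j\overline\Delta_w(\theta_j)\le M\Lambda\sqrt{d_m/m}+2\eta\sum_j\lambda_j.$$

*Proof.* Take $K=\lceil2\sqrt{\min\{d,m\}}\rceil$. For $z\ge0$, let
$$\Phi_1(z)=\sup_w\sum_{j\le K}\Big(\sup_{J_j}\Delta_w-z\Big)_+,\qquad \Phi_2(z)=\sup_w\int_{-B}^B(\Delta_w(t)-z)_+\,dt.$$
Proposition 1 and its limit $K\to\infty$ give $\mathbb E\Phi_i(0)\le A_i/2$, where $A_1=M\sqrt{\min\{d,m\}/m}$ and $A_2=MB/\sqrt m$.

Let $z_i=\min\{z\ge0:\Phi_i(z)\le A_i\}$. By Markov's inequality, $z_i=0$ with probability at least $1/2$. Replacing one sample point changes every $\Delta_w(t)$, and hence $z_i$, by at most $1/N$. The lower tail in (F4) therefore gives $\mathbb Ez_i\le\sqrt{\ln2/(2N)}$. The upper tail then gives $z_i\le\eta$ with probability at least $1-\delta/3$. By (F4), also $\Delta_\infty\le\eta$ with probability at least $1-\delta/3$.

Assume that all three events hold. Outside $[-B,B)$, the function $\Delta_w$ equals $0$ or $\Delta_\infty$, so $(\Delta_w-\eta)_+$ vanishes there. Now use $\Delta_w\le\eta+(\Delta_w-\eta)_+$.

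If $r_m>\gamma$, then $d_m=\min\{d,m\}$ and each $J_j$ has length at most $r_m$. The weighted sum is then at most $\eta\sum_j\lambda_j+\Lambda A_1$.

If $r_m=\gamma$, then $\sum_j\lambda_j\mathbf 1\{|t-\theta_j|<\gamma\}\le2\Lambda$ for every $t$. The weighted sum is then at most $2\eta\sum_j\lambda_j+2\Lambda A_2/\gamma$, and $B/\gamma=\sqrt{d_m}$. $\square$

### A.4 Proof of Lemma 1

Put $\varepsilon_0=0$ and write
$$F\otimes G-F'\otimes G'=(F-F')\otimes G'+F\otimes(G-G').$$

**First term.** For $(y_2,l_2)=(c,j)$, the section of $E$ is $\{l>j\}$ or $\{y>c,l>j\}$. By inclusion-exclusion, its $(F-F')$-measure is at most $\varepsilon_k+2\varepsilon_j$ in absolute value. The first term thus contributes at most $3\varepsilon_k+2\sum_{j<k}\mu_j\varepsilon_j$.

**Second term.** For $l_1=j$, the section of $E$ has the form $\{y\le c,\ l\le j-1\}$ with $0\le c\le k$. Let $v_j^+$ and $v_j^-$ be the maximum and minimum of $(G-G')[y\le c,l\le j]$ over these $c$. It suffices to bound $\sum_jF[l=j]\,|v_{j-1}|$ for each $v\in\{v^+,v^-\}$.

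Let $u_j=(F-F')[l\le j]$. Then $u_0=u_k=v_0=0$ and $|u_j|+|v_j|\le\varepsilon_j$. Moreover,
$$0\le F[l=j]\le u_j-u_{j-1}+\mu_j,\qquad 0\le v_j-v_{j-1}+\mu_j.$$
The last inequality holds for each fixed $c$, and it is preserved by maxima and minima.

Interpolate $u$ and $v$ linearly on $[0,k]$, and let $\mu(t)=\mu_j$ on $(j-1,j)$. Then $u'+\mu\ge0$ and $v'+\mu\ge0$. Since $v$ is affine on $[j-1,j]$, we have $|v_{j-1}|\le4\int_{j-1}^j|v|$. Using $|v|\le|u|+|u+v|$, we get
$$\frac14\sum_jF[l=j]\,|v_{j-1}|\le\int_0^k|v|(u'+\mu)\le\int_0^k|u|(u'+\mu)+\int_0^k|u+v|(u'+v'+2\mu).$$
The derivative terms integrate exactly:
$$\int_0^k|u|u'=0,\qquad \int_0^k|u+v|(u+v)'=\tfrac12v_k|v_k|\le\varepsilon_k.$$
The remaining terms are at most
$$\frac32\sum_{j=1}^k\mu_j(\varepsilon_{j-1}+\varepsilon_j)\le\frac32\sum_{j<k}(\mu_j+\mu_{j+1})\varepsilon_j+3\varepsilon_k.\qquad\square$$

### A.5 Proof of Theorem 1

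We use four events, each of which fails with probability at most $\delta/4$. We write $s=w\cdot x$.

**Bound on the MAE.** Apply Lemma 2 to the whole sample, with $m=n$ and confidence parameter $\delta/4$. For $u\in[0,\gamma]$, let
$$h_u(x,y)=\sum_{j<k}\big(\mathbf 1\{y\le j,\ s>\theta_j-u\}+\mathbf 1\{y>j,\ s\le\theta_j+u\}\big).$$
Then $|f(x)-y|=h_0\le h_u$ and $\widehat{\mathbb P}h_u\le\widehat L^\gamma(f)$. Each indicator is a difference of two indicators of the form $\mathbf 1\{y\le c,s\le t\}$. This gives
$$\mathrm{MAE}(f;\mathbb P)-\widehat L^\gamma(f)\le\sum_{j<k}\big(\Delta_\infty+\Delta_w(\theta_j-u)+2\Delta_w(\theta_j+u)\big).$$
Take $u=0$ if $r_n>\gamma$, and average over $u\in[0,\gamma]$ otherwise. In both cases the gap is at most $k\eta+3\sum_j\overline\Delta_w(\theta_j)$. Lemma 2 with $\lambda_j=1$ and $\Lambda=\kappa(\theta)$ proves (1).

**Bounds in terms of $\mathcal E(f)$.** Violations lie in $[0,1]$, so we may assume $n\beta\ge16\ell$. By Chernoff's bound, every group has at least $n\beta/2$ sample points, except with probability $|\mathcal A|e^{-n\beta/8}\le\delta/4$.

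Condition on the group memberships. Apply Lemma 2 in each group $b$, with $m=n\beta$ and confidence parameter $\delta/(4|\mathcal A|)$. Denote the deviations in group $b$ by $\Delta^b_w$. Here $\eta\le M\sqrt{\ell/(n\beta)}$.

Fix $f$, $\gamma$ and $b\ne b'$. In Lemma 1, let $F',G'$ be the laws of $(y,f(x))$ in groups $b,b'$ under whichever of $\mathbb P$ and $\widehat{\mathbb P}$ attains $\tau(f)$. Let $F,G$ be the corresponding laws under the other distribution. Since $f(x)\le j$ is equivalent to $s\le\theta_j$,
$$\varepsilon_j=\Delta^b_w(\theta_j)+\Delta^{b'}_w(\theta_j)\quad(j<k),\qquad \varepsilon_k\le2\eta.$$

Give $\theta_j$ the weight $\lambda_j=\mu_j+\mu_{j+1}$, so that $\sum_j\lambda_j\le4$. If $\theta_j\in[t,t+r_m)$, then $g_\theta(t)\le j$ and $j+1\le g_\theta(t+r_m)$. Every such window therefore has weight at most $\Lambda=4\tau(f)$.

We claim that
$$\sum_j\lambda_j\Delta^b_w(\theta_j)\le\sum_j\lambda_j\overline\Delta{}^b_w(\theta_j)+2\Lambda\,\widehat\chi^\gamma(f).\tag{8}$$
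This is trivial if $r_m>\gamma$. If $r_m=\gamma$, monotonicity of distribution functions gives, for $0<u<\gamma$,
$$\Delta_w^b(\theta_j)\le\Delta^b_w(\theta_j-u)+\Delta^b_w(\theta_j+u)+\widehat{\mathbb P}\big[|s-\theta_j|<\gamma\mid a=b\big].$$
Average over $u$ and sum with weights $\lambda_j$. Then (8) follows from
$$\sum_j\lambda_j\mathbf 1\{|s-\theta_j|<\gamma\}\le2\Lambda\,\mathbf 1\{\min_j|s-\theta_j|<\gamma\}.$$

By (8) and Lemma 2, applied in both groups, the right side of Lemma 1 is at most $M\mathcal E(f)$. Taking $E=\{l_1>l_2\}$ bounds the error of every $U^{\rm DP}_{bb'}$, which proves (2).

For EO we use an elementary inequality. If $Z>0$ and $0\le\widehat W\le\widehat Z$, then, with $0/0=0$,
$$\bigg|\frac WZ-\frac{\widehat W}{\widehat Z}\bigg|\le\frac{|W-\widehat W|+|Z-\widehat Z|}Z.\tag{9}$$
Let $W$ and $Z$ be the probabilities of $\{f(x_1)>f(x_2),y_1>y_2\}$ and $\{y_1>y_2\}$ given $a_1=b,a_2=b'$. Let $\widehat W$ and $\widehat Z$ be their empirical versions. Then $|W-\widehat W|\le M\mathcal E(f)$, $|Z-\widehat Z|\le\varepsilon_k$ and $Z\ge\alpha$. This proves the first bound in (3).

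**Bound in terms of $\rho$.** Let $\mathcal H$ consist of the sets $\{y\in I,\ w\cdot x\in I'\}$, where each of $I$ and $I'$ has the form $(-\infty,t]$ or $(t,\infty)$. The indicator of such a set is a signed sum of at most four indicators $\mathbf 1\{y\le c,\ w\cdot x\le t\}$.

Let $S$ be an event determined by $(a,y)$, with mass $\pi$ and with $N$ sample points. Then
$$|(\widehat{\mathbb P}-\mathbb P)(S\cap H)|\le\frac Nn\big|\widehat{\mathbb P}(H\mid S)-\mathbb P(H\mid S)\big|+\Big|\frac Nn-\pi\Big|.$$
Put $z=d+\ln(2/\delta')$. Given $N\ge1$, Lemma 2 with $m=N$, $\gamma=0$ and a single threshold bounds the first term by $M\sqrt{Nz}/n$ for all $H\in\mathcal H$. Bernstein's inequality bounds the second term and gives $N\le M(n\pi+z)$. Hence, with probability at least $1-\delta'$,
$$\sup_{H\in\mathcal H}|(\widehat{\mathbb P}-\mathbb P)(S\cap H)|\le M\big(\sqrt{\pi z/n}+z/n\big).\tag{10}$$

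Call the events $\{a=b,y>j\}$ and $\{a=b,y\le j\}$, $0\le j\le k$, the upper and lower *tails* of group $b$. For each group, each of the two kinds and each integer $i\ge0$, apply (10) to the largest tail of mass at most $2^i\rho$, with $\delta'=2^{-i}\delta/(16|\mathcal A|)$. The total failure probability is at most $\delta/4$.

We may assume that $(d+\ell)/(n\rho)$ is below a small absolute constant, since the claim is trivial otherwise. As $z\le M(d+\ell)(i+1)$, the right side of (10) is then at most $M2^i\rho\sqrt{(d+\ell)/(n\rho)}$.

For an arbitrary tail $S$, choose the least $i$ with $\mathbb P(S)\le2^i\rho$. Then $S$ lies inside the selected tail, and $2^i\rho\le2\mathbb P(S)+\rho$. Consequently, for all tails $S$, all $w$ and all half-lines $I'$ as above,
$$|(\widehat{\mathbb P}-\mathbb P)(S\cap\{s\in I'\})|\le\epsilon\,(\mathbb P(S)+\rho),\qquad \epsilon=M\sqrt{\frac{d+\ell}{n\rho}}\le1.\tag{11}$$
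This includes $S$ itself, because the scores are bounded.

Fix $b\ne b'$. Let $p_j=\mathbb P[a=b,y=j]$ and $q_j=\mathbb P[a=b',y=j]$, and write $p_{>j}$ and $q_{<j}$ for partial sums. Redefine $W$ and $Z$ as the probabilities of the same two events *jointly* with $a_1=b,a_2=b'$. Then
$$Z=\sum_{j<k}q_jp_{>j},\qquad \rho\,p_{>1}\le Z,\qquad \rho\,q_{<k}\le Z,\qquad \rho\le p_{>1},$$
where the last inequality follows from $Z\le p_{>1}q_{<k}$. By (11), $\widehat p_{>j}\le2p_{>j}+\rho$.

Replace the law of the first point by its empirical version, and then the law of the second. Applying (11) to the sections gives
$$|W-\widehat W|\le\epsilon\sum_{j<k}q_j(p_{>j}+\rho)+\epsilon\sum_{i>1}\widehat p_i(q_{<i}+\rho)\le2\epsilon Z+\epsilon\Big(\sum_{j<k}q_j\widehat p_{>j}+\rho\,\widehat p_{>1}\Big)\le8\epsilon Z.$$
The same calculation gives $|Z-\widehat Z|\le8\epsilon Z$. Now (9) proves the second bound in (3).

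Finally, $Z\ge\beta_0q_{<k}$, $Z\ge\beta_0p_{>1}$ and $Z\ge\binom k2\beta_0^2$. Hence
$$\rho\ge\max\{\beta_0,\ k^2\beta_0^2/4\}\ge(\beta_0+k^2\beta_0^2)/5.\qquad\square$$

### A.6 Proof of Theorem 2

**Lemma 3 (Fitting random signs).** *Let finitely many pairs $(\xi_i,l_i)$ be i.i.d. and uniform on $\{\pm1\}\times[h]$. Let $\lambda_i\ge0$ be bounded random weights that are independent of these pairs. If $\mathbb E\lambda_i\ge\lambda$ for at least $N$ indices, then*
$$\mathbb E\max_{\sigma\in\{\pm1\}^h}\sum_i\lambda_i\xi_i\sigma_{l_i}\ge\frac\lambda2\sqrt{N\min\{N,h\}}.$$

*Proof.* We may assume that $N$ is an integer. For fixed weights, the expected maximum is convex in the weights and even in each of them. By Jensen's inequality and monotonicity, we may take $N$ weights equal to $\lambda$ and the others equal to $0$.

The expectation is then $\lambda h\,\mathbb E|X|$, where $X=\sum_{i\le N}\xi_i\mathbf 1\{l_i=1\}$. With $z=N/h$, we have $\mathbb EX^2=z$ and $\mathbb EX^4\le z+3z^2$. Hölder's inequality gives
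$$\mathbb E|X|\ge \frac{z}{\sqrt{1+3z}}\ge\tfrac12\min\{z,\sqrt z\}.\qquad\square$$

In each construction below, $(\xi,l)$ is uniform on $\{\pm1\}\times[h]$ and $\mathcal F=\{f_\sigma:\sigma\in\{\pm1\}^h\}$. The vectors $e_i$ are orthonormal.

**Part 1.** Choose a window containing $\kappa=\kappa(\theta)$ thresholds, and let $\theta'$ and $\theta''$ be the smallest and largest of them. Put $s_-=\theta'-\gamma-\zeta$ and $s_+=\theta''+\gamma+\zeta$. For sufficiently small $\zeta>0$, both points lie in $[-B/2,B/2]$ and are more than $\gamma$ away from all thresholds. Also $s_+-s_-\le3r_n$ and $g_\theta(s_+)-g_\theta(s_-)=\kappa$.

Write $s_\pm=t\pm u$ and let $h=\max\{1,\lfloor d_n/9\rfloor\}$. We choose points $z_l$ and vectors $w_\sigma$ with $w_\sigma\cdot z_l=t+u\sigma_l$. If $h=1$, take $z_1=Re_1$ and $w_\sigma=(t+u\sigma_1)e_1/R$. Otherwise $h+1\le d$ and $hu^2\le B^2/4$, and we take
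$$z_l=\frac R{\sqrt2}(e_0+e_l),\qquad w_\sigma=\frac{\sqrt2}R\Big(te_0+u\sum_l\sigma_le_l\Big).$$
In both cases $\|w_\sigma\|_2^2\le\nu$.

Let $x=z_l$. Let $y=k$ if $\xi=1$ and $y=1$ otherwise, and let $a$ be independent and uniform. Then
$$|f_\sigma(x)-y|=\tfrac{k-1}2-\xi\big(f_\sigma(x)-\tfrac{k+1}2\big).$$
In particular, $\mathrm{MAE}(f_\sigma;\mathbb P)=(k-1)/2$. No score is within $\gamma$ of a threshold, so $\widehat L^\gamma$ equals the empirical MAE. For a constant $c_0$ that does not depend on $\sigma$, the gap is therefore
$$\frac1n\sum_i\xi_i\Big(c_0+\frac\kappa2\sigma_{l_i}\Big).$$
By Lemma 3, its expected maximum is at least $\frac\kappa4\sqrt{h/n}$, and $h\ge d_n/18$.

**A basic construction for fairness.** Fix a law of $(a,y)$, and let $(\xi,l)$ be independent of $(a,y)$, with $h=d$. Put $x=0$ in group $1$ and $x=R\xi e_l$ in group $0$. Set all thresholds to $0$, and let $w_\sigma=\sqrt{\nu/d}\sum_l\sigma_le_l$.

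For either fairness notion, $U_{10}=0$ both in the population and in the sample. In the population, $U_{01}=1/2$. In the sample,
$$U_{01}=\frac12+\sum_{i:a_i=0}\lambda_i\xi_i\sigma_{l_i},$$
where $2\lambda_i$ is the share of the pairs in the denominator of $U_{01}$ that involve point $i$. These weights depend only on groups and labels. By the symmetry $\sigma\mapsto-\sigma$, the maximal gap is
$$\max_\sigma\sum_{i:a_i=0}\lambda_i\xi_i\sigma_{l_i}\ge0.$$
If the denominator contains no pairs, the gap is $1/2$.

**Part 3.** Let $p=\lceil k^2\beta_0\rceil$. Then $p\le\lceil k/2\rceil\le2k/3$ and $\rho_0/2\le p\beta_0\le\rho_0$. Give each group-label cell mass $\beta_0$, and add the remaining mass $1-2k\beta_0$ to the cell $(a,y)=(1,k-p)$. Use the basic construction. We have
$$\mathbb P[a=1,y\le k-p]=1-(k+p)\beta_0\ge\tfrac16,\qquad \mathbb P[a_1=0,a_2=1,y_1>y_2]\le\tbinom k2\beta_0^2+p\beta_0\le2\rho_0.$$
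By the inequalities of Markov and Chernoff, the following hold together with probability at least $1/2$ when $n\rho_0\ge M$:

- the denominator of $U^{\rm EO}_{01}$ contains at most $8n^2\rho_0$ pairs;
- at least $n/12$ points of group $1$ have a label at most $k-p$;
- at least $n\rho_0/4$ points of group $0$ have a label above $k-p$.

Each point of the last kind then has $\lambda_i\ge1/(192n\rho_0)$. Lemma 3, applied conditionally on groups and labels, proves part 3.

**Part 2.** Let $\mathbb P[a=0]=\beta$, and let $y$ be uniform on $\{1,2\}$ and independent of $(x,a)$. Then $\alpha=1/4$. Let $\mathcal G$ be the event that, for each label in $\{1,2\}$, group $0$ has between $n\beta/4$ and $n\beta$ sample points and group $1$ has at least one. It fails with probability at most $Me^{-n\beta/M}$.

If $q\le4$, use the basic construction. The condition on $\tau$ is then trivial. On $\mathcal G$, at least $n\beta/4$ points have $\lambda_i\ge1/(4n\beta)$, and Lemma 3 gives the claim.

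Now let $q\ge5$, which implies $d\ge25$. Put $p=\lfloor(q-1)/4\rfloor$ and $h=d-1$, so that $4p<q\le8p$. Each point receives a *level* $j$, independently of $(\xi,l)$. The level is uniform on $[4p]$ in group $0$ and uniform on $[p]$ in group $1$. Define
$$x=\frac R2\Big(\frac j{4p}e_0+\mathbf 1\{a=0\}\,\xi e_l\Big),\qquad w_\sigma=\frac{\sqrt\nu}2\Big(e_0+\frac1{8pd}\sum_l\sigma_le_l\Big),\qquad \theta_i=\frac{iB}{16p}.$$
Then $f_\sigma(x)=j$ in group $1$, and $f_\sigma(x)=j+\mathbf 1\{\xi\sigma_l=1\}$ in group $0$. Since $r_{n\beta}\le B/q<B/(4p)$, a window meets at most five labels. Each has conditional mass at most $1/p$, so $\tau(f_\sigma;\mathbb P)\le5/p\le40/q$.

Let $A$ and $\widehat A_\sigma$ be the population and sample values of $U_{01}-U_{10}$. The value $A$ does not depend on $\sigma$. Condition on groups and labels for which $\mathcal G$ holds. Then
$$\widehat A_\sigma=\bar A+\sum_{i:a_i=0}\lambda_i\xi_i\sigma_{l_i},$$
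where $\bar A$ and the $\lambda_i$ are functions of the levels. Here $2\lambda_i\ge0$ is the increase caused by raising the prediction of point $i$ from $j_i$ to $j_i+1$. For fixed $\sigma$, the statistic $\widehat A_\sigma$ is conditionally unbiased, so $\mathbb E\bar A=A$.

A point with $(a_i,y_i)=(0,2)$ belongs to a share of at least $1/(2n\beta)$ of the pairs in the denominator of $U_{01}$. Each of its partners has the same level with probability $1/(4p)$, and in that case raising the prediction breaks a tie. Hence $\mathbb E\lambda_i\ge1/(16pn\beta)$ for at least $n\beta/4$ points. Lemma 3 gives
$$\mathbb E\max_\sigma(A-\widehat A_\sigma)\ge\frac1{Mq}\sqrt{\frac{d_{n\beta}}{n\beta}}.\tag{12}$$

It remains to pass to absolute values. The gap satisfies
$$|A|-|\widehat A_\sigma|\ge A-\widehat A_\sigma-2\cdot\mathbf 1\{\widehat A_\sigma<0\}.$$
Suppose that, for each of the two labels, at least half of the points of group $0$ have a level above $p$. Then $U_{01}\ge1/2\ge U_{10}$ in the sample, so $\widehat A_\sigma\ge0$ for all $\sigma$. A level in group $0$ exceeds $p$ with probability $3/4$, so on $\mathcal G$ this condition fails with probability at most $Me^{-n\beta/M}$.

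Outside $\mathcal G$ the gap is at least $-1$. The two exceptional events therefore reduce the expected maximal gap by at most $Me^{-n\beta/M}$. Since $q\le\sqrt{d_{n\beta}}$, the right side of (12) is at least $1/(M\sqrt{n\beta})$. It dominates this loss once $n\beta$ exceeds an absolute constant. $\square$
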